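\documentclass{siamltex}

\usepackage{amsmath, amssymb}

\newcommand{\T}{^{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\avg}[2]{\langle #1 \rangle_{#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds on Reusing a Preconditioner Across Regularizers
    \\ in Strongly Under-Determined Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Consider the Tikhonov problem $\min_x \|Ax-b\|_2^2+\|Wx\|_2^2$, where
  $A \in \R^{m\times n}$ is fixed and $W$ varies. When $m \gg n$, the solver
  \texttt{LSRN} of Meng, Saunders, and Mahoney reuses one small sketch of $A$
  for every $W$. When $m \ll n$, it does so for multiples of the identity. We
  prove that a restriction on $W$ is necessary in the second case, even for
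  constant accuracy and polynomially bounded data. Suppose that a solver has
  stored data about $A$ and makes $T$ products with $A$ or $A\T$ for each $W$,
  each accurate to $p \ge \log_2 n$ bits. If the data are $S$ linear
  measurements, $W$ ranges over permuted bidiagonal matrices, $m$ is large, and
  $n \ge Cm^2p$, then $S+nT=\Omega(mn)$. Thus one must store or reread a
  constant fraction of $A$. If the data are $S$ arbitrary bits, $W$ ranges over
  bidiagonal matrices, $1 \le T\le m/C$, and $n \ge CT^8p^5$, then
  $S=\Omega(n/(T^6p^4))$. For diagonal $W$ we prove a weaker bound, which is
  nearly linear in $n$ but requires the products to have a moderate backward
  error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A preconditioner is most valuable when its cost is shared by many problems.
Regularized least squares (LS) is a natural setting for such sharing. Given
$A\in\R^{m\times n}$, $b\in\R^m$, and a nonsingular $W\in\R^{n\times n}$, one
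seeks
\begin{equation}
  \label{eq:tik}
  x^*=\arg\min_x f(x), \qquad f(x)^2=\|Ax-b\|_2^2+\|Wx\|_2^2 .
\end{equation}
Cross-validation, iterative reweighting, and matrix-free interior methods
\cite{gondzio} all solve problems of this form many times, with the same
operator $A$ and different $W$.

Meng, Saunders, and Mahoney \cite[section~5]{lsrn} discuss this situation for
their solver \texttt{LSRN}. If $m\gg n$, a Gaussian sketch of $A$ with
$\mathcal{O}(n^2)$ entries is computed once. After that, every $W$ costs
$\mathcal{O}(\log(1/\varepsilon))$ products with $A$ and $A\T$ for accuracy
$\varepsilon$. If $m\ll n$, \texttt{LSRN} still handles any $W$ whose inverse is
easy to apply, but it sketches $AW^{-1}$, which takes about $2m$ products. In
this case the authors claim reuse of the sketch only for $W=\lambda I$.

Here we ask whether better preprocessing could remove the asymmetry. For any
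single $W$, the $m\times m$ matrix $AW^{-1}W^{-T}A\T$ is a perfect
preconditioner. One might therefore hope for a summary of $A$, of size
polynomial in $m$, that serves all simple regularizers with a few products each.
We show that there is none.

For linear sketches the answer is sharp up to a constant. With $S$ stored numbers
and $T$ products per regularizer, permuted bidiagonal regularizers force
$S+nT=\Omega(mn)$ (Theorem~\ref{thm:linear}). This is matched by storing $m-T$
rows of $A$ and fetching the others. For arbitrary stored data, bidiagonal
regularizers force $\Omega(n/(T^6p^4))$ bits unless $T=\Omega(m)$, where $p$ is
the number of accurate bits in a product (Theorem~\ref{thm:bits}). When $T$ and
$p$ are polylogarithmic in $n$, storage must then be nearly linear in the
\emph{long} dimension. Both theorems assume that $n$ exceeds a fixed polynomial
in the other parameters. In both, $W^{-1}$ can be applied in $\mathcal{O}(n)$
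operations.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines
the model and a testing problem that every accurate solver decides.
Section~\ref{sec:hide} hides this problem in a regularizer, and
section~\ref{sec:lower} proves the two main theorems. Section~\ref{sec:diag}
treats diagonal regularizers under a stronger assumption on the errors.

\section{Regularized least squares solvers}
\label{sec:related}

\subsection{Randomized methods}

Preconditioning LS problems with a sketch was developed by Rokhlin and Tygert
\cite{rt} and implemented in Blendenpik \cite{blendenpik}. \texttt{LSRN}
\cite{lsrn} uses a Gaussian sketch, so that $A$ is needed only as an operator.
For $m\ll n$ it computes the min-length solution $(z^*,r^*)=(Wx^*,b-Ax^*)$ of
$AW^{-1}z+r=b$. Meier and Nakatsukasa \cite{mn} design sketched preconditioners
for a sequence of scalar regularization parameters.

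\subsection{Lower bounds}

Braverman, Hazan, Simchowitz, and Woodworth \cite{bhsw} used Wishart matrices to
show that accurate linear regression needs a number of products proportional to
the dimension. Derezi\'nski, Epperly, and Meyer \cite{dem} proved the optimal
bound $\Omega(\kappa\log(1/\varepsilon))$ for linear systems with condition
number $\kappa$; see also Shamir \cite{shamir}. These bounds concern solvers that
start with no information about $A$. Kacham and Woodruff \cite{kw} bound the
dimension of oblivious sketches for ridge regression, where the regularizer is
scalar.

\subsection{Relationship with our contributions}

An argument that fixes $W$ cannot survive $\mathcal{O}(m^2)$ stored numbers. Our
bounds hold with far more storage than this, and the solver may choose its
products adaptively after seeing $W$. We know of no earlier lower bound of this
kind for \eqref{eq:tik}.

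The difficulty is that stored data and products can cooperate. A few parity
checks on the columns of $A$, for example, determine any small set of columns
from the rest. One therefore cannot divide the storage among blocks of columns
and treat each block separately.

Several tools are borrowed. The Wishart test follows \cite{bhsw}. Comparing three
distributions through one linear inequality is an idea of Chakrabarti and Regev
\cite{cr}. Lemma~\ref{lem:flanders} is a quantitative form of an argument of
Flanders \cite{flanders}. The proof of Theorem~\ref{thm:bits} uses a density
increment, as in lifting theorems \cite{gpw}. Lemma~\ref{lem:sample} is related
to the sampling theorem of Klartag and Regev \cite{kr}, and we prove it by the
Brownian method of \cite{cis}.

\section{Reusable preconditioning}
\label{sec:model}

Throughout, $\|\cdot\|$ is the $2$-norm, and $c$ and $C$ are positive absolute
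constants. A term $o(1)$ tends to zero as $m\to\infty$, uniformly in the other
parameters. For a subspace $\Y$, or a matrix whose columns span it, $P_\Y$ is the
orthogonal projector onto $\Y$ and $P_\Y^\perp=I-P_\Y$. A \emph{Gaussian matrix}
has independent standard normal entries.

\subsection{The model}

Let $m\le n$. An instance is \emph{admissible} if $\|b\|=1$ and $\|A\|$,
$\|W\|$, and $\|W^{-1}\|$ are at most $n^9$. A vector $\hat x$ is
\emph{accurate} if
\begin{equation}
  \label{eq:acc}
  \|W(\hat x-x^*)\|\le \tfrac12 f(x^*).
\end{equation}
This follows from relative error $1/2$ in $(z^*,r^*)$, the quantity that
\texttt{LSRN} controls. It also follows from $f(\hat x)^2\le\frac54f(x^*)^2$.

A \emph{scheme} consists of a preprocessor and a solver, which share a random
seed and have unlimited computing power. The preprocessor sees only $A$ and
stores data $d$ of one of two kinds:
\begin{enumerate}
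\item a \emph{linear sketch of size $S$}, that is, exact numbers
  $\langle M_1,A\rangle,\dots,\langle M_S,A\rangle$, where the matrix $M_i$ may
  depend on the seed and on the earlier numbers;
\item \emph{$S$ bits}, given by any measurable function of $A$ and the seed.
\end{enumerate}
The solver receives $d$, $W$, and $b$. It adaptively requests at most $T$
products $Ay$ or $A\T v$ with vectors of norm at most $1$. An oracle has
\emph{precision $p$} if each answer is within $2^{-p}\|A\|$ of the exact product.
A scheme \emph{serves} a class of regularizers at precision $p$ if it returns an
accurate $\hat x$ with probability at least $3/4$, for every admissible instance
with $W$ in the class and every such oracle.

Suppose that $p\ge C\log n$. On admissible instances, errors of size $2^{-p}$ in
the formulas below are then harmless. The class $W=\lambda I$ is served by
storing $AA\T$ in $\mathcal{O}(m^2\log n)$ bits and using one product, since
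$x^*=A\T(AA\T+\lambda^2I)^{-1}b$. All regularizers are served by storing $m-T$
rows of $A$ and requesting $A\T e_i$ for the others, which gives $S+nT=mn$.

\subsection{A testing problem}

For $k\in\{m-1,m,m+1\}$, let $H_k=KK\T$, where $K$ is an $m\times k$ Gaussian
matrix. Only $H_{m-1}$ is singular. Put $\omega=m^{-4}$ and $X_k=H_k+\omega I$.
A few products cannot separate these three laws.

\begin{lemma}
  \label{lem:wishart}
  Let $m\ge100$, and let $Q$ have $t\le m/100$ orthonormal columns. For every
  measurable $g\ge0$,
  \[
    \E g(H_{m-1}Q)+\E g(H_{m+1}Q)\ge1.98\,\E g(H_mQ).
  \]
  This remains true if each column of $Q$ is a function of the earlier products.
\end{lemma}

\begin{proof}
  For fixed $Q$, the matrix $B=Q\T H_kQ$ is $t\times t$ Wishart with $k$ degrees
  of freedom. Given $B$, the other $m-t$ rows of $H_kQ$, in a basis extending
  $Q$, are independent $N(0,B)$ vectors for every $k$. Hence the likelihood
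  ratios of $k=m\pm1$ to $k=m$ are
  $r_\pm=(\det B)^{\pm1/2}/\E(\det B)^{\pm1/2}$, with expectations taken at
  $k=m$. There $\det B$ is a product of independent $\chi^2_j$ variables,
  $m-t<j\le m$. Since $\E\chi_j\,\E\chi_j^{-1}\le\sqrt{j/(j-2)}$,
  \[
    r_+r_-\ge\prod_{j=m-t+1}^m\sqrt{\frac{j-2}{j}}\ge1-\frac{t}{m-1}.
  \]
  Thus $r_++r_-\ge2\sqrt{r_+r_-}\ge1.98$ pointwise. For adaptive columns, the
  density of the answers is the product of the same successive conditional
  densities, evaluated at the columns chosen. The likelihood ratios are
  therefore unchanged.
\end{proof}

An accurate solver does separate them.

\begin{lemma}
  \label{lem:test}
  Let $b=e_1$. Suppose that, up to the order of the columns,
  \begin{equation}
    \label{eq:shape}
    AW^{-1}=\bigl[\,4\omega^{-1}(X_k+\Delta),\ E\,\bigr],
    \qquad \|\Delta\|\le\omega/2,\quad\|E\|\le1 .
  \end{equation}
  Outside an event of probability $o(1)$ determined by $H_k$, every accurate
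  $\hat x$ has $\|W\hat x\|\le m^{-2}$ if $k=m$, and $\|W\hat x\|>m^{-2}$ if
  $k=m-1$.
\end{lemma}

\begin{proof}
  Write $B=AW^{-1}=[B_0,E]$. We have $\sigma_{\min}(B_0)\ge2$, so
  $B_0B_0\T\preceq I+BB\T\preceq2B_0B_0\T$. As $f(x^*)^2=b\T(I+BB\T)^{-1}b$,
  the ratio $f(x^*)/\|B_0^{-1}b\|$ lies in $[0.7,1]$. From $z^*=B\T r^*$ we get
  $\|z^*\|\ge2\|r^*\|$, so \eqref{eq:acc} puts $\|W\hat x\|/f(x^*)$ in
  $[0.39,1.5]$. Finally, $\|X_k^{-1}\Delta\|\le1/2$ puts
  $\|B_0^{-1}b\|/(\omega\|X_k^{-1}b\|)$ in $[1/6,1/2]$. Together,
  \[
    \tfrac1{25}\,\omega\|X_k^{-1}b\|\le\|W\hat x\|\le\omega\|X_k^{-1}b\|.
  \]
  A square Gaussian matrix satisfies
  $\Prob(\sigma_{\min}\le t/\sqrt m)\le2.35t$ \cite{sst}. Hence
  $\|X_m^{-1}\|\le m^2$ with probability $1-o(1)$. The unit null vector $v$ of
  $H_{m-1}$ is uniformly distributed, so
  $\omega\|X_{m-1}^{-1}b\|\ge|v_1|\ge1/m$ with probability $1-o(1)$.
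\end{proof}

Suppose now that a correct scheme is run on random instances which, with
probability $1-o(1)$, are admissible, have a valid oracle, and satisfy
\eqref{eq:shape}. Let $\pi_k$ be the probability that $\|W\hat x\|\le m^{-2}$.
Then $\pi_m\ge3/4-o(1)$ and $\pi_{m-1}\le1/4+o(1)$, so for large $m$
\begin{equation}
  \label{eq:sep}
  \pi_{m-1}+\pi_{m+1}\le1.9\,\pi_m-0.1 .
\end{equation}
Each of our lower bounds is proved by contradicting \eqref{eq:sep}. The
inequality is linear, so it suffices to contradict it for each fixed seed.

\section{Hiding a matrix in the regularizer}
\label{sec:hide}

We call $W$ \emph{permuted bidiagonal} if $\Pi\T W\Pi$ is bidiagonal for some
permutation matrix $\Pi$. In this section $m$ is large, $T\le m/200$, and
$p\ge\log_2n$. We set
\[
  \Lambda=20m^2p,\qquad\rho=n^{-4},\qquad\eta=2^{-p}n^{-8},\qquad
  q=m+T,\qquad N=n-2m^2,
\]
and we assume $n\ge20\Lambda$. In particular, $N\ge n/2$.

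\subsection{The construction}

The matrix $A$ consists of an $m\times N$ Gaussian matrix $G$ and $m$ copies of
$[I_m,-I_m]$. Let $Z\in\R^{N\times m}$ be independent of $G$, with exactly one
nonzero entry in each row, and let these entries be independent random signs.
\emph{Group} $j$ consists of the columns $i$ of $G$ with $Z_{ij}\ne0$, together
with the $j$th copy of $[I_m,-I_m]$. We use two distributions.
\begin{enumerate}
\item \emph{Random groups.} The position of the nonzero entry is uniform and
  independent from row to row.
\item \emph{Fixed groups.} The positions are fixed, the group sizes differ by at
  most one, and each group is a run of consecutive columns of $A$.
\end{enumerate}

Draw $X_k$ and a Gaussian matrix $\Xi$ independently, and set
\begin{equation}
  \label{eq:F}
  F=GZ-\rho X_k+\eta\,\Xi .
\end{equation}
With probability $1-o(1)$ we have $\|A\|\le n$, $\|\Xi\|\le n$, and
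$\max|F_{ij}|\le n$. Assume this for now. Let $u_j\in\R^n$ be supported on group
$j$. On the columns of $G$ it equals $Ze_j$. On the copy of $[I_m,-I_m]$ it equals
$(n\mathbf{1}-Fe_j/2,\ n\mathbf{1}+Fe_j/2)$. Its entries on the group have modulus
in $[1,2n]$, and
\[
  A[u_1,\dots,u_m]=GZ-F=\rho X_k-\eta\,\Xi .
\]
If $i_1<i_2<\cdots$ are the indices of group $j$, and $u=u_j$, define
\[
  (Wx)_{i_1}=\frac{\rho\omega}{4}\,\frac{x_{i_1}}{u_{i_1}},\qquad
  (Wx)_{i_a}=2n^3\Bigl(\frac{x_{i_a}}{u_{i_a}}-\frac{x_{i_{a-1}}}{u_{i_{a-1}}}\Bigr)
  \quad(a\ge2).
\]
Thus $W$ is a scaled first-difference operator. It is permuted bidiagonal for
random groups and bidiagonal for fixed groups. It depends on $A$, as a reweighted
regularizer does, but not on the seed.

Column $i_1$ of $W^{-1}$ is $4u_j/(\rho\omega)$. The other $n-m$ columns have
entries at most $n^{-2}$ in modulus, so they form a matrix of norm at most $1/n$.
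Hence the instance is admissible, and \eqref{eq:shape} holds with
$\Delta=-(\eta/\rho)\Xi$.

It remains to choose the oracle. Fix a $2^{-p}$-net $\mathcal N$ of the unit ball
of $\R^m$ with at most $(3\cdot2^p)^m$ points. To answer a request for $A\T v$,
the oracle rounds $v$ to $\mathcal N$ and multiplies exactly. To answer a request
for $Ay$, it adds independent $N(0,\eta^2I)$ noise. With probability $1-o(1)$
this oracle has precision $p$. By adding zero requests, we may assume that there
are exactly $T$ of each kind.

\subsection{Theoretical properties}

Let $\varphi$ be the density of $\eta$ times an $m\times q$ Gaussian matrix. Our
parameters satisfy
\begin{equation}
  \label{eq:sizes}
  \max\varphi\le(3n/\eta)^{mq}\le e^{\Lambda},\qquad
  |\mathcal N|^T(2n)^{mq}\le e^{\Lambda/2}.
\end{equation}
For a function $h$ on $\R^{m\times q}$ and given $F\in\R^{m\times m}$ and
$R\in\R^{m\times T}$, write
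\[
  \avg{h}{k}=\E\,h\bigl([F+\rho X_k,\ R]\bigr).
\]
Let $\mu$ be a law for $G$. We call $Z$ \emph{safe for $\mu$} if the following
holds for all $F$, all $R$, and all $Y\in\R^{N\times T}$ with columns of norm at
most $1$: the density $h=\E_{G\sim\mu}\,\varphi(\,\cdot-G[Z,Y])$ satisfies
\begin{equation}
  \label{eq:safe}
  \avg{h}{m-1}+\avg{h}{m+1}\ge1.9\,\avg{h}{m}-e^{-\Lambda}.
\end{equation}
The next lemma removes the solver from the problem.

\begin{lemma}
  \label{lem:reduce}
  Fix the seed. For $V\in\mathcal N^T$, viewed as an $m\times T$ matrix, let
  $\mu_V$ be the conditional law of $G$ given $d$ and $G\T V$. Suppose that, for
  every fixed $V$, the matrix $Z$ is safe for $\mu_V$ with probability at least
  $1-e^{-2\Lambda}$. Then \eqref{eq:sep} fails.
\end{lemma}

\begin{proof}
  Let $V$ hold the rounded requests to $A\T$. Let $Y$ hold the requests to $A$,
  restricted to the columns of $G$. Let $R$ hold the answers to these, minus the
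  known contribution of the identity blocks. We may add to the event defining
  $\pi_k$ the condition that all entries of $F$ and $R$ are at most $n$ in
  modulus. This changes $\pi_k$ by $o(1)$.

  Given $(V,d,G\T V,Z,F,R)$, we can run the solver on these answers. Let $\chi$
  be the indicator that its requests to $A\T$ round to $V$, that the entries of
  $F$ and $R$ are bounded as above, and that $\|W\hat x\|\le m^{-2}$. Both $\chi$
  and $Y$ are functions of the listed data. By \eqref{eq:F} and the chain rule
  for the noise,
  \[
    \pi_k=\sum_{V}\E\int\chi\,\varphi\bigl([F+\rho X_k,R]-G[Z,Y]\bigr)\,dF\,dR
         =\sum_V\E\int\chi\,\avg{h}{k}\,dF\,dR .
  \]
  In the last expression we conditioned on $(d,G\T V,Z)$, and $h$ is formed from
  $\mu_V$. Apply \eqref{eq:safe} when $Z$ is safe, and $h\le e^\Lambda$ when it
  is not. By \eqref{eq:sizes},
  \[
    \pi_{m-1}+\pi_{m+1}-1.9\,\pi_m
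    \ge-e^{\Lambda/2}\bigl(e^{-\Lambda}+2e^{\Lambda}e^{-2\Lambda}\bigr)=-o(1).
  \]
\end{proof}

Both main proofs reduce safety to a statement about normal densities. Consider a
normal random matrix $M\in\R^{m\times q}$, with any mean and with covariance at
least $\eta^2I$. We call its density \emph{flat} if there is a subspace
$Q\subseteq\R^m$ of dimension at most $m/100$ such that, for
$\Theta\in\R^{m\times m}$ and $\Phi\in\R^{m\times T}$,
\[
  \operatorname{Var}\langle[\Theta,\Phi],M\rangle\le1
  \quad\Longrightarrow\quad
  \|P_Q^\perp\Theta P_Q^\perp\|_F\le n^2 .
\]

\begin{lemma}
  \label{lem:flat}
  A flat density $h$ satisfies
  $\avg{h}{m-1}+\avg{h}{m+1}\ge1.97\,\avg{h}{m}-e^{-2\Lambda}$ for all $F$
  and $R$.
\end{lemma}

\begin{proof}
  Identify $Q$ with an orthonormal basis. Put
  $\psi(H)=h([F+\rho(H+\omega I),R])$, and let $\mathcal B$ be the set of
  symmetric matrices with $\|H\|_F\le n$.

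  Take $H,H'\in\mathcal B$ with $HQ=H'Q$, so that
  $H'-H=P_Q^\perp(H'-H)P_Q^\perp$. The Mahalanobis norm is dual to the standard
  deviation of linear functionals. By flatness, the shift $[\rho(H'-H),0]$ has
  Mahalanobis norm at most $2\rho n^3=2/n$. If $\psi(H)\ge e^{-3\Lambda}$, the
  argument of $h$ is within Mahalanobis distance $\sqrt{8\Lambda}\le\sqrt n$ of
  the mean, because $h\le e^\Lambda$. The shift then changes $\log h$ by $o(1)$.
  In all cases, therefore, $\psi(H')\ge0.995\,\psi(H)-e^{-3\Lambda}$.

  Let $g(HQ)$ be the maximum of $\psi(H')$ over $H'\in\mathcal B$ with
  $H'Q=HQ$, or zero if there is no such $H'$. On $\mathcal B$ we have
  $0.995\,g(HQ)-e^{-3\Lambda}\le\psi(H)\le g(HQ)$. Also,
  \[
    \Prob(H_k\notin\mathcal B)\le\Prob(\tr H_k>n)\le2^{m^2}e^{-n/4}
    \le e^{-4\Lambda},
  \]
  and $\psi,g\le e^\Lambda$. Applying Lemma~\ref{lem:wishart} to $g$ gives the
  claim, with error $\mathcal O(e^{-3\Lambda})$.
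\end{proof}

\section{Lower bounds}
\label{sec:lower}

We use Talagrand's inequality \cite{talagrand} in the following form. Let
$\psi\ge0$ be a convex $1$-Lipschitz function of independent random vectors, each
lying in a Euclidean unit ball. Then
\begin{equation}
  \label{eq:tal}
  \Prob\bigl(|\psi-\operatorname{med}\psi|\ge t\bigr)\le4e^{-t^2/16},
  \qquad\text{and hence}\quad
  \bigl|\operatorname{med}\psi-(\E\psi^2)^{1/2}\bigr|\le8 .
\end{equation}

\subsection{Linear sketches}

We will show that the solver learns only nearly low-rank functionals of $GZ$. The
following lemma turns this into flatness.

\begin{lemma}
  \label{lem:flanders}
  Let $\mathcal K=-\mathcal K$ be a compact convex set of $m\times m$ matrices,
  each with at most $r_0$ singular values above $2$. There is a subspace $Q$ of
  dimension at most $2r_0$ such that $\|P_Q^\perp\Theta P_Q^\perp\|\le11m^2$ for
  all $\Theta\in\mathcal K$.
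\end{lemma}

\begin{proof}
  Let $\Theta_0$ maximize $\prod_i\max(1,\sigma_i/2)$ over $\mathcal K$, with
  maximum value $D$. Let $U_1$ and $U_2$ hold its left and right singular vectors
  for the $j\le r_0$ singular values above $2$. Let $Q$ be the span of both. For
  $\Theta\in\mathcal K$ and unit vectors $u,v\perp Q$, set
  \[
    g(s)=\det\bigl(U_1\T(\Theta_0+s\Theta)U_2\bigr),\qquad
    \tilde g(s)=\det\bigl([U_1,u]\T(\Theta_0+s\Theta)[U_2,v]\bigr).
  \]
  For $|s|\le1/m$ we have $\Theta_0+s\Theta\in(1+1/m)\mathcal K$, so
  $|g(s)|\le e2^jD$ and $|\tilde g(s)|\le e2^{j+1}D$. Both are polynomials of
  degree at most $m$. Bernstein's inequality bounds their derivatives at $0$ by
  $m^2$ times these quantities. At $s=0$ the second matrix is block diagonal, so
  \[
    \tilde g'(0)=g'(0)\,u\T\Theta_0v+g(0)\,u\T\Theta v .
  \]
  Since $g(0)=2^jD$ and $|u\T\Theta_0v|\le2$, we get $|u\T\Theta v|\le4em^2$.
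\end{proof}

\begin{theorem}
  \label{thm:linear}
  There are absolute constants $c,C>0$ with the following property. Let $m\ge C$,
  $p\ge\log_2n$, and $n\ge Cm^2p$. If a scheme with a linear sketch of size $S$
  and $T$ products serves the permuted bidiagonal regularizers at precision $p$,
  then
  \[
    S+nT\ge c\,mn .
  \]
\end{theorem}

\begin{proof}
  Put $r=\lfloor m/500\rfloor$ and suppose the bound fails. For small $c$, this
  gives $T\le m/500$ and $S+NT\le rN/2$. Use random groups, and fix the seed and
  $V$. Conditioning on one linear measurement at a time shows that $\mu_V$ is
  normal. Its covariance is the projector onto $L^\perp$, for a subspace
  $L\subseteq\R^{m\times N}$ of dimension at most $S+NT$ that is independent
  of $Z$. The density $h$ in \eqref{eq:safe} is therefore normal, and the variance
  of the functional $[\Theta,\Phi]$ is
  \begin{equation}
    \label{eq:var}
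    \dist(\Theta Z\T+\Phi Y\T,L)^2+\eta^2\|[\Theta,\Phi]\|_F^2 .
  \end{equation}

  Take a $(1/n)$-net of the ball $\|[\Theta,\Phi]\|_F\le1/\eta$. By
  \eqref{eq:sizes}, $e^\Lambda$ points suffice. Consider a net point
  $[\Theta',\Phi']$ with $\sigma_{r+T}(\Theta')\ge1$. Then
  $\sigma_r(P_{\Phi'}^\perp\Theta')\ge1$. The SVD gives $M\in\R^{r\times m}$ such
  that $\|M\|\le1$, $M\Phi'=0$, and $O=M\Theta'$ has orthonormal rows.

  The columns of $OZ\T$ are independent, have mean zero and covariance $I_r/m$,
  and have norm at most $1$. The subspace $ML\subseteq\R^{r\times N}$ has
  dimension at most $rN/2$. Thus
  \[
    \E\dist(OZ\T,ML)^2\ge\frac{rN}{2m}\ge\frac{N}{2000}.
  \]
  By \eqref{eq:tal}, $\dist(OZ\T,ML)>2$ except with probability $e^{-\Omega(N)}$.
  For large $C$, this holds for all such net points simultaneously, with
  probability at least $1-e^{-2\Lambda}$. We claim that $Z$ is then safe.

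  Fix any $Y$, and suppose that \eqref{eq:var} is at most $1$ while
  $\sigma_{r+T}(\Theta)>2$. The nearest net point has
  $\sigma_{r+T}(\Theta')\ge1$. Since $\|[Z,Y]\|\le n$, it also has
  $\dist(\Theta'Z\T+\Phi'Y\T,L)\le2$. Multiplying by $M$ removes $Y$ and gives
  $\dist(OZ\T,ML)\le2$, a contradiction.

  Hence Lemma~\ref{lem:flanders} applies, with $r_0=r+T$, to the set of $\Theta$
  for which some $\Phi$ makes \eqref{eq:var} at most $1$. As $2r_0\le m/100$ and
  $11m^{5/2}\le n^2$, the density $h$ is flat. By Lemma~\ref{lem:flat}, $Z$ is
  safe, and Lemma~\ref{lem:reduce} contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Arbitrary stored data}

With arbitrary stored bits, $\mu_V$ is not normal. We show that it behaves like a
mixture of normal laws when it is tested against a family of matrices $[Z,Y]$ that
favors no direction. For a subspace $\Y\subseteq\R^N$, define
\[
  J=P_\Y^\perp[Z,Y],\qquad\Gamma=J\T J+\eta^2I,\qquad U=J\Gamma^{-1/2}.
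\]
Then $\|U\|\le1$ and $\eta^2I\preceq\Gamma\preceq2nI$, and
$\log(2n/\eta^2)\le14p$. Let $\nu$ be a finitely supported law on tuples
$(Z,Y,F,R)$. We call it \emph{$\theta$-spread off $\Y$} if
\[
  \nu\bigl(\|U\T a\|^2>\theta\bigr)\le e^{-7\Lambda}
  \quad\text{for every unit vector }a\in\R^N .
\]

\begin{lemma}
  \label{lem:sample}
  Let $1/n\le\theta\le10^{-5}/(\Lambda p)$, and let $\nu$ be $\theta$-spread off
  $\Y$. For a Gaussian matrix $G$ and fixed $V$, put
  $G_0=G-P_V^\perp GP_\Y^\perp$ and
  \[
    w_k(G)=\E_\nu\avg{\varphi(\,\cdot-G[Z,Y])}{k},\qquad
    \bar w_k(G_0)=\E[\,w_k(G)\mid G_0\,].
  \]
  There is an absolute constant $c_1>0$ such that, given any value of $G_0$,
  \[
    \Prob\Bigl(\Bigl|\log\frac{w_k+e^{-4\Lambda}}{\bar w_k+e^{-4\Lambda}}\Bigr|
    >0.01\Bigr)\le2\exp\Bigl(-\frac{c_1}{\Lambda p\,\theta}\Bigr).
  \]
\end{lemma}

\begin{proof}
  Let $B_t$ be standard Brownian motion in $\R^{m\times N}$, and put
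  $G_t=G_0+P_V^\perp B_tP_\Y^\perp$. Then $G_1$ has the conditional law of $G$.
  Consider the positive martingale $M_t=e^{-4\Lambda}+\E[w_k(G_1)\mid B_t]$. We
  bound its gradient with respect to $B_t$.

  The conditional expectation is an average, over $\nu$ and $X_k$, of values $g$
  of normal densities with mean $G_t[Z,Y]$. In a basis of $\R^m$ adapted to $V$,
  the rows of these normal laws are independent. Rows in the span of $V$ have
  covariance $\eta^2I$. The other rows have covariance
  \[
    (1-t)J\T J+\eta^2I\succeq s_t\Gamma,\qquad
    s_t=\max\{1-t,\ \eta^2/(2n)\}.
  \]
  Move $B_t$ in a direction $E$ with $\|E\|_F=1$. The mean moves by
  $P_V^\perp EJ$, whose Mahalanobis norm is at most $\|EU\|_F/\sqrt{s_t}$. Let
  $\ell$ be the Mahalanobis distance from the mean to the point of evaluation.
  Since $g\le e^{\Lambda-\ell^2/2}$, we have
  $g\ell\le\sqrt{10\Lambda}\,(g+e^{-4\Lambda})$, as one sees by comparing $\ell$
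  with $\sqrt{10\Lambda}$. Consequently,
  \[
    |\partial_Eg|\le\sqrt{10\Lambda/s_t}\;(g+e^{-4\Lambda})\,\|EU\|_F .
  \]
  Applying the spread condition to each row of $E$ gives
  $\|EU\|_F\le\sqrt\theta$ outside a set of $\nu$-measure at most
  $me^{-7\Lambda}$. That set contributes at most
  $2me^{-6\Lambda}\le\sqrt\theta\,e^{-4\Lambda}$ to the average of
  $(g+e^{-4\Lambda})\|EU\|_F$. Hence
  \[
    \|\nabla M_t\|_F\le2\sqrt{10\Lambda\theta/s_t}\;M_t .
  \]

  By It\^o's formula, $\log(M_1/M_0)=K_1-\frac12[K]_1$, where
  $K=\int dM/M$ is a continuous martingale with quadratic variation
  \[
    [K]_1\le40\Lambda\theta\int_0^1\frac{dt}{s_t}
    \le40\Lambda\theta(1+14p)\le600\Lambda p\,\theta\le0.01 .
  \]
  The exponential martingale bound gives
  $\Prob(|K_1|>0.005)\le2\exp(-0.005^2/(1200\Lambda p\theta))$, which proves the
  lemma.
\end{proof}

The noise level enters this proof only through $\log(1/\eta)$. For that reason
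the next bound is polynomial in $p$ rather than in $2^p$.

\begin{theorem}
  \label{thm:bits}
  There are absolute constants $c,C>0$ with the following property. Let
  $1\le T\le m/C$, $p\ge\log_2n$, and $n\ge CT^8p^5$. If a scheme with $S$ stored
  bits and $T$ products serves the bidiagonal regularizers at precision $p$, then
  \[
    S\ge\frac{c\,n}{T^6p^4}.
  \]
\end{theorem}

\begin{proof}
  By padding $A$ and $b$ with zero rows, we may assume that $m$ is a large
  constant multiple of $T$. Suppose the bound fails. For suitable $c$ and $C$, we
  may increase $S$ so that
  \begin{equation}
    \label{eq:S}
    \Lambda\le S\le c_2\,n/(m^6p^4),
  \end{equation}
  where $c_2$ is as small a constant as we wish. Use fixed groups, and fix the
  seed and $V$.

  The data $d$ take at most $2^S$ values. So, except with probability
  $e^{-3\Lambda}$, the law $\mu=\mu_V$ has density at most
  $2^Se^{3\Lambda}\le e^{4S}$ with respect to the law of $G$ given $G\T V$ alone.
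  Fix such a $\mu$. By Lemma~\ref{lem:reduce}, it suffices to show that $Z$ is
  unsafe with probability at most $e^{-3\Lambda}$. Assume otherwise, and attach to
  each unsafe $Z$ one triple $(Y,F,R)$ that violates \eqref{eq:safe}.

  \emph{Step 1: a spread family.} Put $\theta=c_3/(\Lambda pS)$, with $c_3$ so
  small that the probability in Lemma~\ref{lem:sample} is at most $e^{-10S}$. By
  \eqref{eq:S}, $\theta$ lies in the range required by that lemma. Start with
  $\Y=\{0\}$, and let $\nu$ be uniform on the unsafe $Z$ with their triples.

  If $\nu$ is not $\theta$-spread off $\Y$, choose a violating unit vector $a$. We
  may take $a\perp\Y$, because projecting and normalizing can only increase
  $\|U\T a\|$. Condition $\nu$ on the event $\|U\T a\|^2>\theta$, and add $a$ to
  $\Y$. For each surviving $Z$, this multiplies $\det\Gamma$ by
  $1-\|U\T a\|^2\le e^{-\theta}$. Since $\eta^{2q}\le\det\Gamma\le(2n)^q$, the
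  process stops after at most $28mp/\theta$ steps.

  At the end, $\nu$ is $\theta$-spread off $\Y$, and
  $\dim\Y=\mathcal O(m^3p^3S)$. The surviving set of $Z$ has probability at least
  \begin{equation}
    \label{eq:mass}
    \exp(-3\Lambda-7\Lambda\cdot28mp/\theta)
    =\exp\bigl(-\mathcal O(m^5p^4S)\bigr).
  \end{equation}

  \emph{Step 2: flatness.} Regard $\Y$ as fixed. The function $\|P_\Y Z\|$ is
  convex and $1$-Lipschitz in the signs. For uniform signs,
  $\E\|P_\Y Z\|^2\le\E\|P_\Y Z\|_F^2=\dim\Y$. By \eqref{eq:tal} and \eqref{eq:S},
  \[
    \Prob\bigl(\|P_\Y Z\|^2>N/(4m)\bigr)\le e^{-\Omega(N/m)} .
  \]
  Also, $Z\T Z\succeq(N/(2m))I$. Comparing with \eqref{eq:mass} and taking $c_2$
  small, we find that $Z\T P_\Y^\perp Z\succeq I$ outside a set of $\nu$-measure
  at most $e^{-4\Lambda}$.

  For such a $Z$ and any $G_0$, the normal density
  $\E[\varphi(\,\cdot-G[Z,Y])\mid G_0]$ is flat. To see this, put
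  $D=P_\Y^\perp Z(Z\T P_\Y^\perp Z)^{-1}$, so that $\|D\|\le1$ and $Z\T D=I$. If
  the functional $[\Theta,\Phi]$ has variance at most $1$, then
  $\|P_V^\perp(\Theta Z\T+\Phi Y\T)P_\Y^\perp\|_F\le1$. Multiplying on the right by
  $D$ gives $\|P_V^\perp(\Theta+\Phi Y\T D)\|_F\le1$. Let $Q$ be the span of the
  columns of $V$ and $D\T Y$. It has dimension at most $2T\le m/100$, and
  $\|P_Q^\perp\Theta P_Q^\perp\|_F\le1$.

  Lemma~\ref{lem:flat}, averaged over $\nu$, now shows that for every $G_0$
  \begin{equation}
    \label{eq:bar}
    \bar w_{m-1}+\bar w_{m+1}\ge1.97\,\bar w_m-\mathcal O(e^{-2\Lambda}).
  \end{equation}

  \emph{Step 3: transfer to $\mu$.} The matrix $G_0$ determines $G\T V$. Hence the
  three exceptional events of Lemma~\ref{lem:sample} have total $\mu$-probability
  at most $3e^{4S}e^{-10S}\le3e^{-6\Lambda}$. Since $w_k\le e^\Lambda$ and
  $1.97e^{-0.02}>1.9$, inequality \eqref{eq:bar} yields
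  \[
    \E_\mu w_{m-1}+\E_\mu w_{m+1}\ge1.9\,\E_\mu w_m-\mathcal O(e^{-2\Lambda}).
  \]
  But $\E_\mu w_k=\E_\nu\avg{h}{k}$, and every tuple in the support of $\nu$
  violates \eqref{eq:safe}. The left side is therefore less than
  $1.9\,\E_\mu w_m-e^{-\Lambda}$, a contradiction.
\end{proof}

\section{Diagonal regularization}
\label{sec:diag}

The construction of section~\ref{sec:hide} adds many columns of $A$ together,
which a diagonal $W$ cannot do. For diagonal regularizers we obtain a weaker
result, in terms of backward error.

Let $0<\zeta\le1/10$. We say that an oracle has \emph{backward error $\zeta$} if
it returns exact products with one matrix $A'$ whose columns are each within
$\zeta/\|W^{-1}\|_F$ of those of $A$. For diagonal $W$ this gives
$\|(A'-A)W^{-1}\|\le\zeta$. The matrices $[AW^{-1},I]$ and $[A'W^{-1},I]$ have no
singular value below $1$, so the two min-length solutions differ by at most
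$2\zeta f(x^*)$. Thus $m$ products still suffice with no stored data.

\begin{theorem}
  \label{thm:diag}
  There are absolute constants $c,C>0$ with the following property. Let
  $1\le T\le m/C$, $n\ge CT^2$, and $0<\zeta\le1/10$. If a scheme with $S$ stored
  bits and $T$ products serves the positive diagonal regularizers for all oracles
  with backward error $\zeta$, then
  \[
    S\ge\frac{c\,\zeta^2n}{T^{14}\log n}.
  \]
\end{theorem}

\begin{proof}
  By padding, assume that $m$ is a large constant multiple of $T$ and that
  $n\ge m^2$. Let $\ell=\lfloor n/m\rfloor$. Let $\bar H$ have the law of $H_k$
  with $k$ uniform in $\{m-1,m,m+1\}$, and let $t$ be independent and uniform in
  $[0,1]$. Choose $j$ uniformly in $\{1,\dots,\ell\}$, and set
  \[
    A'=[\,K_1+\omega I,\ \dots,\ K_\ell+\omega I,\ 0\,],\qquad A=A'+\xi G,\qquad
    \xi=\frac{\zeta}{20m^5\sqrt{\log n}} .
  \]
  Here $K_j=H_k$, the other $K_i$ are independent copies of $t\bar H$, and $G$ is
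  an $m\times n$ Gaussian matrix. Let $W$ have diagonal entries $\omega/4$ on
  block $j$ and $n^2$ elsewhere, so that $\|W^{-1}\|_F\le5m^{9/2}$.

  With probability $1-o(1)$ we have $\|A\|\le n^2$, and all columns of $G$ have
  norm at most $4\sqrt{m\log n}$. In that case the instance is admissible, the
  oracle for $A'$ has backward error $\zeta$, and \eqref{eq:shape} holds.

  Fix the seed, and let $P_d(A')$ be the probability over $G$ that the stored data
  equal $d$. Then $\nabla P_d=P_d\,\E[G\mid d]/\xi$. Jensen's inequality, applied
  to $e^{\langle E,G\rangle}$ with $E=\E[G\mid d]$, gives the standard bound
  $\|\E[G\mid d]\|_F^2\le2\log(1/P_d)$. Writing $\nabla_i$ for the gradient in
  block $i$, we obtain for every $A'$
  \[
    \sum_{i=1}^\ell I_i\le\frac{2S}{\xi^2},\qquad\text{where}\quad
    I_i=\sum_d\frac{\|\nabla_iP_d\|_F^2}{P_d}.
  \]

  The total variation distance between the laws of $d$ at $K_j=\bar H$ and at
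  $K_j=0$ is at most $\|\bar H\|_F\int_0^1\sqrt{I_j}\,dt$, with $I_j$ evaluated at
  $K_j=t\bar H$. Inside this integral all blocks have the same law, independently
  of $j$. Since $\E\|\bar H\|_F^2\le3m^3$, the Cauchy--Schwarz inequality bounds
  the expected distance by
  \[
    \delta=\sqrt{6m^3S/(\xi^2\ell)} .
  \]
  For each fixed $k$ it is therefore at most $3\delta$.

  Replace $d$ by a sample from its law at $K_j=0$. The solver then learns about
  $H_k$ only through $T$ adaptive products, so Lemma~\ref{lem:wishart} applies.
  Undoing the replacement gives $\pi_{m-1}+\pi_{m+1}\ge1.98\,\pi_m-12\delta$. By
  \eqref{eq:sep}, $\delta\ge1/120$. Hence $S=\Omega(\xi^2n/m^4)$, which is the
  stated bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The reuse of one small sketch, which \texttt{LSRN} offers for all regularizers
when $m\gg n$, cannot be extended to all easily inverted regularizers when
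$m\ll n$. For linear sketches and permuted bidiagonal $W$, storing some rows of
$A$ and rereading the rest is optimal up to a constant, once $n\ge Cm^2p$. For
arbitrary stored data and bidiagonal $W$, a polylogarithmic number $T\le m/C$ of
products at polylogarithmic precision requires storage nearly linear in $n$.

Two gaps remain. We do not know whether arbitrary stored data also obey a bound
of order $mn$; Theorem~\ref{thm:bits} is smaller by a factor of order $mT^6p^4$.
Theorem~\ref{thm:diag} gives almost nothing when $\zeta\le n^{-1/2}$, so the case
of diagonal regularizers with highly accurate products is open.

\begin{thebibliography}{99}

\bibitem{blendenpik}
{\sc H.~Avron, P.~Maymounkov, and S.~Toledo}, {\em Blendenpik: Supercharging
LAPACK's least-squares solver}, SIAM J. Sci. Comput., 32 (2010), pp.~1217--1236.

\bibitem{bhsw}
{\sc M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth}, {\em The gradient
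complexity of linear regression}, in Proc. COLT, 2020.

\bibitem{cr}
{\sc A.~Chakrabarti and O.~Regev}, {\em An optimal lower bound on the
communication complexity of gap-Hamming-distance}, SIAM J. Comput., 41 (2012),
pp.~1299--1317.

\bibitem{cis}
{\sc B.~S. Cirel'son, I.~A. Ibragimov, and V.~N. Sudakov}, {\em Norms of Gaussian
sample functions}, in Lecture Notes in Math. 550, Springer, 1976, pp.~20--41.

\bibitem{dem}
{\sc M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer}, {\em The matrix-vector
complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{flanders}
{\sc H.~Flanders}, {\em On spaces of linear transformations with bounded rank},
J. London Math. Soc., 37 (1962), pp.~10--16.

\bibitem{gondzio}
{\sc J.~Gondzio}, {\em Matrix-free interior point method}, Comput. Optim. Appl.,
51 (2012), pp.~457--480.

\bibitem{gpw}
{\sc M.~G\"o\"os, T.~Pitassi, and T.~Watson}, {\em Query-to-communication lifting
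for BPP}, in Proc. FOCS, 2017.

\bibitem{kw}
{\sc P.~Kacham and D.~P. Woodruff}, {\em Sketching algorithms and lower bounds
for ridge regression}, arXiv:2204.06653, 2022.

\bibitem{kr}
{\sc B.~Klartag and O.~Regev}, {\em Quantum one-way communication can be
exponentially stronger than classical communication}, in Proc. STOC, 2011.

\bibitem{mn}
{\sc M.~Meier and Y.~Nakatsukasa}, {\em Randomized algorithms for Tikhonov
regularization in linear least squares}, arXiv:2203.07329, 2022.

\bibitem{lsrn}
{\sc X.~Meng, M.~A. Saunders, and M.~W. Mahoney}, {\em LSRN: A parallel iterative
solver for strongly over- or under-determined systems}, arXiv:1109.5981, 2011.

\bibitem{rt}
{\sc V.~Rokhlin and M.~Tygert}, {\em A fast randomized algorithm for
overdetermined linear least-squares regression}, Proc. Natl. Acad. Sci. USA, 105
(2008), pp.~13212--13217.

\bibitem{sst}
{\sc A.~Sankar, D.~A. Spielman, and S.-H. Teng}, {\em Smoothed analysis of the
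condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28
(2006), pp.~446--476.

\bibitem{shamir}
{\sc O.~Shamir}, {\em A simple complexity lower bound for solving $Ax=b$},
arXiv:2609.10874, 2026.

\bibitem{talagrand}
{\sc M.~Talagrand}, {\em Concentration of measure and isoperimetric inequalities
in product spaces}, Publ. Math. IH\'ES, 81 (1995), pp.~73--205.

\end{thebibliography}

\end{document}
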